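\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\mmse}{\operatorname{mmse}}
\allowdisplaybreaks

\begin{document}
\title{Strong Gaussian Interference Channel with a Weak State: First-Order Capacity and the Role of Active Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user Gaussian interference channel with an additive Gaussian state of power $K$ that both transmitters know non-causally. For this channel, Zhang, Jiang, and Cui combined dirty-paper coding with \emph{active interference cancellation}. We bound how far their scheme can be improved when both cross gains exceed one, the interference is not very strong, and $K\to0$ with the other parameters fixed. With all of its coefficients optimized, the scheme comes within $O(K^{6/5})$ of every point of the capacity region. This determines the rate loss caused by the state to first order in $K$. We evaluate the loss in closed form for asymmetric and for symmetric channels. In these two cases, outside explicit exceptional surfaces, active cancellation is necessary: every code whose inputs are uncorrelated with the state has a strictly larger first-order loss. The ratio of the two losses is unbounded over the channel parameters.
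\end{abstract}

\section{Introduction}\label{sec_intro}
In an interference channel (IC), each receiver wants the message of one transmitter but also hears the other. The capacity region of the two-user Gaussian IC is known to within one bit in general~\cite{etw}, and exactly when the interference is very strong~\cite{carleial} or strong~\cite{hk,sato}. Under strong interference, it is the intersection of the capacity regions of two multiple access channels (MACs).

Coding with non-causal state information goes back to Gel'fand and Pinsker~\cite{gp}. Costa's dirty-paper coding (DPC) removes the effect of an additive Gaussian state on a single link~\cite{costa}, and it does the same on a MAC with two informed transmitters~\cite{kss}. The right DPC coefficient depends on the receiver, so a codeword that serves two receivers faces a conflict. Khisti \emph{et al.}~\cite{khisti} showed that this conflict costs rate in multicasting. When only one transmitter of a MAC is informed, it can also be useful to spend power on subtracting part of the state~\cite{kotagiri,somekh}; converse results for such models are given in~\cite{somekh,yang}.

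Zhang, Jiang, and Cui~\cite{zjc} studied the IC with a common state known at both transmitters. They let each transmitter subtract a multiple of the state before applying DPC, and called this active interference cancellation. For strong interference, they tuned the DPC coefficients to one receiver at a time and found numerically that active cancellation enlarges the resulting region. Their outer bound was the state-free capacity region. For symmetric channels with strong interference, the gap to this bound in the symmetric rate is at most a quarter of a bit~\cite{zlc}. Lattice schemes for independent states were given in~\cite{ghasemi}. The closest capacity results are those of Duan, Liang, and Shamai~\cite{duan} and of Sun \emph{et al.}~\cite{sun}, who found sufficient conditions for reaching all or part of the state-free boundary. Those results do not give the capacity when the state causes a loss. Nor do they show whether active cancellation is needed, or whether a better code could do without it.

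In this paper, we address both questions for a weak state, when the cross gains exceed one and the interference is not very strong. We prove an outer bound for arbitrary codes that matches the scheme of~\cite{zjc}, with freely chosen coefficients, up to $O(K^{6/5})$ as the state power $K$ tends to zero. The loss itself is typically of order $K$, so its leading coefficient is determined exactly. Rate splitting, lattice codes, and multi-letter constructions cannot reduce this coefficient. For the asymmetric and symmetric channels treated below, the bound also determines the correlation between each input and the state in every optimal code, up to an error that vanishes with $K$. Whenever these channels have a first-order loss, codes without such a correlation are strictly suboptimal, and so is tuning to one receiver at a time.

Section~\ref{sec_model} defines the channel. Section~\ref{sec_region} gives the inner and outer bounds and shows that they agree to first order. Sections~\ref{sec_asym} and~\ref{sec_sym} evaluate them for asymmetric and symmetric channels. Section~\ref{sec_num} contains numerical examples, and Section~\ref{sec_concl} concludes. The outer bound is proved in the Appendix.

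\section{Channel Model}\label{sec_model}
We use the standard form
\begin{align*}
Y_1&=X_1+aX_2+c_1S+Z_1,\\
Y_2&=bX_1+X_2+c_2S+Z_2,
\end{align*}
where $S\sim\mathcal N(0,K)$ and $Z_1,Z_2\sim\mathcal N(0,1)$ are mutually independent and i.i.d.\ over time. In the notation of~\cite{zjc}, $a=\sqrt{g_{12}}$, $b=\sqrt{g_{21}}$, and $c_i=1/\sqrt{N_i}$. We allow any real $c_1,c_2$. Logarithms are natural.

A code of length $n$ has independent uniform messages $M_1,M_2$, independent of the state and the noises, with rates $R_j=H(M_j)/n$. Encoder $j$ maps $(M_j,S^n)$ to an input with $\sum_tX_{jt}^2\le nP_j$, where $P_j>0$. Decoder $j$ estimates $M_j$ from $Y_j^n$. The capacity region $\cC(K)$ is the set of limits of the rate pairs of code sequences with $n\to\infty$ and vanishing average error probability.

\begin{Definition}
The \emph{cancellation coefficients} of a code are
\begin{equation}\label{eq_gamma}
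\gamma_j=-\frac1{nK}\,\E\sum_{t=1}^nX_{jt}S_t,\qquad j=1,2.
\end{equation}
A code sequence is \emph{passive} if $\gamma_1,\gamma_2\to0$ as $n\to\infty$. The part of $\cC(K)$ achieved by passive sequences is denoted by $\cC^\circ(K)$.
\end{Definition}
A passive code may depend on the state in any other way. Ordinary DPC is passive.

Put $h_{11}=h_{22}=1$, $h_{12}=a$, and $h_{21}=b$. For nonempty $\J\subseteq\{1,2\}$, let
\[
R_\J=\sum_{j\in\J}R_j,\qquad T_{i\J}=1+\sum_{j\in\J}h_{ij}^2P_j .
\]
In subscripts we write $j$ for $\{j\}$ and $\Sigma$ for $\{1,2\}$, and we abbreviate $T_{i\Sigma}$ to $T_i$. Unless stated otherwise, the interference is strong but not very strong, in the sense that
\begin{equation}\label{eq_regime}
a>1,\qquad b>1,\qquad \min\{T_1,T_2\}\le(1+P_1)(1+P_2).
\end{equation}
We label the users so that $T_1\le T_2$, and set $C_j=\frac12\log(1+P_j)$ and $C_\Sigma=\frac12\log T_1$. Revealing the state to the receivers gives the outer bound used in~\cite{zjc}, namely the state-free region~\cite{hk,sato}
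\[
\cC(K)\subseteq\cC(0)=\{(R_1,R_2)\ge0:\ R_1\le C_1,\ R_2\le C_2,\ R_1+R_2\le C_\Sigma\}.
\]
All asymptotic statements refer to $K\to0$ with $a,b,c_1,c_2,P_1,P_2$ fixed.

\section{Capacity Region for a Weak State}\label{sec_region}
\subsection{Achievable Rate Region}
We need only the common-message part of the scheme in~\cite{zjc}. Given $\alpha,\gamma\in\mathbb R^2$ with $P_j'=P_j-\gamma_j^2K>0$, it uses
\[
X_j=A_j-\gamma_jS,\qquad U_j=A_j+\alpha_jS,
\]
where the $A_j\sim\mathcal N(0,P_j')$ are independent of each other and of $S$. Define
\[
\mu_i=c_i-\sum_jh_{ij}\gamma_j,\qquad z_i=\mu_i-\sum_jh_{ij}\alpha_j,\qquad
\nu_{i\J}=\mu_i-\sum_{j\notin\J}h_{ij}\alpha_j,
\]
and let $T'_{i\J}$ be $T_{i\J}$ with $P_j'$ in place of $P_j$. The Gel'fand--Pinsker bounds at receiver $i$ are
\begin{equation}\label{eq_r}
r_{i\J}=I(U_\J;Y_i|U_{\J^c})-I(U_\J;S|U_{\J^c})
=\frac12\log\frac{T'_{i\J}\big(1+K\sum_{j\notin\J}\alpha_j^2/P_j'\big)+K\nu_{i\J}^2}{1+K\sum_{j}\alpha_j^2/P_j'+Kz_i^2}.
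\end{equation}

\begin{Proposition}[\cite{zjc}, with no private messages; see also \cite{kss}]\label{prop_inner}
Suppose that the six numbers $r_{i\J}$ are positive, and let $\cP(\alpha,\gamma)$ consist of the non-negative pairs with $R_\J\le r_{i\J}$ for all $i$ and $\J$. Then $\cP(\alpha,\gamma)\subseteq\cC(K)$.
\end{Proposition}

Let $\cR(K)$ be the closed convex hull of these sets, and let $\cR^\circ(K)$ be the hull of those with $\gamma=0$. Time sharing gives $\cR(K)\subseteq\cC(K)$. When $\gamma=0$, each encoder selects a jointly typical codeword whose input is nearly orthogonal to $S^n$, and sends zero if there is none. Hence also $\cR^\circ(K)\subseteq\cC^\circ(K)$.

Uniformly for bounded $(\alpha,\gamma)$, expanding \eqref{eq_r} gives
\begin{align}
r_{i\J}&=\frac12\log T_{i\J}-\frac K2\,q_{i\J}(\alpha,\gamma)+O(K^2),\label{eq_expand}\\
q_{i\J}(\alpha,\gamma)&=\bigg[\sum_{j\in\J}\frac{\alpha_j^2}{P_j}+z_i^2-\frac{\nu_{i\J}^2}{T_{i\J}}\bigg]+\frac1{T_{i\J}}\sum_{j\in\J}h_{ij}^2\gamma_j^2 .\label{eq_q}
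\end{align}
The bracket is non-negative by the Cauchy--Schwarz inequality and measures the mismatch of the DPC coefficients. The last term is the power cost of cancellation. The same inequality gives $r_{i\J}\le\frac12\log T'_{i\J}$. If $\gamma=0$ and $q_{i\J}=0$, then $r_{i\J}=\frac12\log T_{i\J}$ exactly.

We say that $\alpha$ is \emph{tuned to receiver $i$} if $\alpha_j=\mu_ih_{ij}P_j'/T'_{i\Sigma}$ for both $j$. In that case $r_{i\J}=\frac12\log T'_{i\J}$ for every $\J$. The region $\cC_s$ of \cite[Corollary~3]{zjc} time-shares among the two tunings, with arbitrary $\gamma$, and the points $(C_1,0)$ and $(0,C_2)$.

\subsection{Outer Bound}
The next theorem shows that the quadratic functions \eqref{eq_q} constrain every code that operates close to two state-free bounds at once.

\begin{Theorem}\label{thm_outer}
Let $a,b>1$ and $B>0$. There are $\kappa,K_0>0$, depending only on $B,a,b,c_1,c_2,P_1,P_2$, with the following property for $0<K\le K_0$. Consider a code of any length with $H(M_i|Y_i^n)\le nK^2$ for $i=1,2$ and
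\begin{equation}\label{eq_H1}
R_1+R_2\ge\tfrac12\log T_1-BK.
\end{equation}
Suppose also that
\begin{equation}\label{eq_H2}
R_2\ge C_2-BK\qquad\text{or}\qquad R_1+R_2\ge\tfrac12\log T_2-BK.
\end{equation}
Let $\gamma$ be given by \eqref{eq_gamma}. Then $|\gamma|\le\kappa$, and there is a single $\alpha\in\mathbb R^2$ with $|\alpha|\le\kappa$ such that
\begin{equation}\label{eq_outer}
R_\J\le\frac12\log T_{i\J}-\frac K2\,q_{i\J}(\alpha,\gamma)+\kappa K^{6/5}\qquad\text{whenever }i\in\J.
\end{equation}
\end{Theorem}

\begin{Remark}
The proof is in the Appendix and has three steps. First, \eqref{eq_H1} and \eqref{eq_H2} force each codebook, smoothed by Gaussian noise, to be nearly Gaussian. Second, each receiver can estimate both inputs with mean square error $O(K)$. The correlation of such an estimate with the state is almost the same at the two receivers, and it defines $\alpha_j$. Third, we run the code many times over one state sequence and average the estimates. The average acts as a Gaussian observation of their conditional means given the state, and this yields the sharp coefficient.
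\end{Remark}

\subsection{First-Order Capacity Region}
\begin{Theorem}\label{thm_region}
Under \eqref{eq_regime}, the Hausdorff distance between $\cC(K)$ and $\cR(K)$ is $O(K^{6/5})$ as $K\to0$. So is the distance between $\cC^\circ(K)$ and $\cR^\circ(K)$.
\end{Theorem}
\begin{proof}
Since $a,b>1$, the two constraints with $i\notin\J$ are slack on $\cC(0)$ when $(\alpha,\gamma)$ is bounded and $K$ is small. Take $\gamma=0$ and tune to each receiver in turn. By \eqref{eq_expand}, there is a constant $B>0$ such that $\cR^\circ(K)$ contains the non-negative pairs in
\begin{align*}
\cP_1&=\{R_1\le C_1,\ R_2\le C_2-BK,\ R_1+R_2\le\min\{C_\Sigma,\tfrac12\log T_2-BK\}\},\\
\cP_2&=\{R_1\le C_1-BK,\ R_2\le C_2,\ R_1+R_2\le C_\Sigma-BK\}.
\end{align*}
We have $\max\{C_1,C_2\}<C_\Sigma\le C_1+C_2$. Thus $(C_1,C_\Sigma-BK-C_1)\in\cP_1$ and $(C_\Sigma-BK-C_2,C_2)\in\cP_2$. By convexity, $\cR^\circ(K)$ contains every point of $\cC(0)$ with $R_1+R_2\le C_\Sigma-BK$. If $T_1<T_2$, then for small $K$ the set $\cP_1$ also contains every point of $\cC(0)$ with $R_2\le C_2-BK$.

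Any other point of $\cC(K)$ satisfies \eqref{eq_H1} and \eqref{eq_H2} strictly, and both of its coordinates are bounded away from zero. By Fano's inequality, Theorem~\ref{thm_outer} applies to sufficiently long codes achieving it. Comparing \eqref{eq_outer} with \eqref{eq_expand} shows that the point enters $\cP(\alpha,\gamma)$ after both rates are reduced by $O(K^{6/5})$. For a passive sequence, take $n$ so large that $|\gamma|\le K$. Replacing $\gamma$ by zero then changes \eqref{eq_outer} by $O(K^2)$.
\end{proof}

\begin{Remark}
If $a,b>1$ and $T_1>(1+P_1)(1+P_2)$, both sum constraints are slack. Provided that $abP_1P_2\ne(1+P_1)(1+P_2)$, one can solve $q_{11}=q_{22}=0$ with $\gamma=0$; this is the cooperative DPC of~\cite{duan,sun}. Then $\cR^\circ(K)=\cC(0)$ for small $K$. We make no claim about the excluded surface in this very strong regime.
\end{Remark}

\section{The Asymmetric Gaussian IC with a Weak State}\label{sec_asym}
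Suppose that $T_1<\min\{T_2,(1+P_1)(1+P_2)\}$. For small $K$, the set $\cP_1$ contains the corner $(C_1,C_\Sigma-C_1)$. A loss can therefore occur only in a weighted sum $R_1+(1+\lambda)R_2$ with $\lambda>0$. Fix such a $\lambda$ and define
\begin{gather*}
\rho=\frac{bP_1+a(1+P_2)}{T_1},\qquad \Delta=c_2-\rho c_1,\qquad \omega=\frac{a^2}{T_1}+\frac{\lambda}{1+P_2},\\
D_1=\frac{1+P_2}{\lambda P_2},\qquad D_2=b^2P_1+\frac{(1+P_2)^2}{P_2}-\rho^2T_1,\qquad
D_3=T_1(b-\rho)^2+\frac{(1-a\rho)^2}{\omega}.
\end{gather*}
For a rate region $\mathcal A$, let $L(\mathcal A)=C_\Sigma+\lambda C_2-\max_{\mathcal A}\{R_1+(1+\lambda)R_2\}$.

\begin{Theorem}\label{thm_asym}
Let $a,b>1$ and $T_1<\min\{T_2,(1+P_1)(1+P_2)\}$. Then $D_1,D_2,D_3>0$, and as $K\to0$,
\begin{align}
L(\cC(K))&=\frac{\Delta^2K}{2(D_1+D_2+D_3)}+O(K^{6/5}),\label{eq_L}\\
L(\cC^\circ(K))&=\frac{\Delta^2K}{2(D_1+D_2)}+O(K^{6/5}),\label{eq_L0}\\
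L(\cC_s)&\ge\frac{\Delta^2K}{2(\max\{D_1,D_2\}+D_3)}-O(K^2).\label{eq_Ls}
\end{align}
Moreover, every code sequence that attains the maximum over $\cC(K)$ has $\limsup_n|\gamma-\gamma^*|=O(K^{1/10})$, where
\[
\gamma^*=\frac{\Delta}{D_1+D_2+D_3}\Big(T_1(b-\rho),\ \frac{1-a\rho}{\omega}\Big).
\]
\end{Theorem}
\begin{proof}
Let $\mathsf P=\operatorname{diag}(P_1,P_2)$, $g=(1,a)^T$, and $f=(b,1+1/P_2)^T$. Put
\[
\Gamma=(\mathsf P^{-1}+gg^T)^{-1}=\mathsf P-\mathsf Pgg^T\mathsf P/T_1 .
\]
Then $\rho=f^T\mathsf Pg/T_1$ and $D_2=f^T\Gamma f>0$. Also $D_3>0$, because $ab\ne1$. With $x=\alpha-\mu_1\mathsf Pg/T_1$ and $y=\mu_2-f^T\alpha$, completing squares in \eqref{eq_q} gives
\begin{equation}\label{eq_obj}
q_{1\Sigma}+\lambda q_{22}=\frac{y^2}{D_1}+x^T\Gamma^{-1}x+\frac{\gamma_1^2}{T_1}+\omega\gamma_2^2 .
\end{equation}
The only constraint on $(y,x,\gamma)$ is
\[
y+f^Tx+(b-\rho)\gamma_1+(1-a\rho)\gamma_2=\Delta .
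\]
By the Cauchy--Schwarz inequality, the minimum of \eqref{eq_obj} is $\Delta^2/(D_1+D_2+D_3)$, attained with $\gamma=\gamma^*$. Imposing $y=0$, $x=0$, or $\gamma=0$ removes $D_1$, $D_2$, or $D_3$, respectively, from the denominator.

At the minimizer, the pair $(r_{1\Sigma}-r_{22},r_{22})$ satisfies the other four constraints when $K$ is small. This proves achievability in \eqref{eq_L}. A pair in $\cC(0)$ that does at least as well satisfies \eqref{eq_H1} and the first alternative of \eqref{eq_H2}, for a suitable $B$. Theorem~\ref{thm_outer} then gives the converse. Since \eqref{eq_obj} is positive definite, it also gives $|\gamma-\gamma^*|^2=O(K^{1/5})$ for long optimal codes. The same argument with $\gamma=0$ proves \eqref{eq_L0}.

For \eqref{eq_Ls}, the two single-user points lose a positive constant. The bounds $r_{1\Sigma}\le\frac12\log T'_{1\Sigma}$ and $r_{22}\le C_2$ show that only bounded $\gamma$ need be considered. Tuning to receiver 1 then gives $x=O(K)$, and tuning to receiver 2 gives $y=O(K)$. The claim follows from \eqref{eq_expand} and the constrained minima above.
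\end{proof}

\begin{Corollary}\label{cor_gain}
Under the assumptions of Theorem~\ref{thm_asym}, if $\Delta\ne0$, then $\cC^\circ(K)$ and $\cC_s$ are proper subsets of $\cC(K)$ for all small $K>0$, and
\[
\lim_{K\to0}\frac{L(\cC^\circ(K))}{L(\cC(K))}=1+\frac{D_3}{D_1+D_2}.
\]
This limit is unbounded over such channels, even with $c_1=c_2=1$.
\end{Corollary}
\begin{proof}
Only the last claim needs an argument. Take $a=2$ and $P_1=10$, so that $T_1<(1+P_1)(1+P_2)$, and let $b\to\infty$. Eventually $T_1<T_2$ and $\Delta\neq0$. Also $D_2/b^2\to P_1(1-P_1/T_1)$ and $\liminf D_3/b^2\ge T_1(1-P_1/T_1)^2$. The lower limit of the ratio is thus at least $T_1/P_1$, which grows without bound with $P_2$.
\end{proof}

\section{The Symmetric Gaussian IC with a Weak State}\label{sec_sym}
Now let $a=b$, $P_1=P_2=P$, and $c_1=c_2=1$. Both sum constraints are active, and the state reduces the sum capacity itself. Define
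\[
T=1+(1+a^2)P,\qquad E_1=\frac{2+(1+a)^2P}{(a-1)^2P},\qquad E_2=\frac{(1+a)^2}{1+a^2}.
\]

\begin{Theorem}\label{thm_sym}
For this channel with $1<a<\sqrt{1+P}$, as $K\to0$,
\begin{align*}
\max_{\cC(K)}(R_1+R_2)&=\frac12\log T-\frac{K}{2T(E_1+E_2)}+O(K^{6/5}),\\
\max_{\cC^\circ(K)}(R_1+R_2)&=\frac12\log T-\frac{K}{2TE_1}+O(K^{6/5}).
\end{align*}
Every code sequence that attains the sum capacity has $\limsup_n|\gamma_j-\gamma^*|=O(K^{1/10})$ for $j=1,2$, where $\gamma^*=E_2/((1+a)(E_1+E_2))$. The largest sum rate in $\cC_s$ falls short of the sum capacity by at least a positive multiple of $K$ for small $K$.
\end{Theorem}
\begin{proof}
The individual constraints are slack near the symmetric point, since $T<(1+P)^2$. By \eqref{eq_expand} and Theorem~\ref{thm_outer}, the sum-rate loss is therefore $\frac K2\min\max\{q_{1\Sigma},q_{2\Sigma}\}+O(K^{6/5})$. The two functions are strongly convex in $(\alpha,\gamma)$, and swapping the users exchanges them. So the minimizer is unique, with $\alpha_1=\alpha_2$ and $\gamma_1=\gamma_2$. Put $\mu=1-(1+a)\gamma_1$. Minimizing over $\alpha_1$ gives $\alpha_1=\mu(1+a)P/(2+(1+a)^2P)$ and leaves
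\[
\frac{\mu^2}{TE_1}+\frac{(1-\mu)^2}{TE_2}.
\]
The minimum is $1/(T(E_1+E_2))$, at $\mu=E_1/(E_1+E_2)$. Passive codes correspond to $\mu=1$. Strong convexity gives the claim about $\gamma$.

For $\cC_s$, only bounded $\gamma$ matter, as before. Tuning forces $\alpha_2=a\alpha_1+O(K)$ or $\alpha_1=a\alpha_2+O(K)$. The minimizer has $\alpha_1=\alpha_2\ne0$, so it stays a positive distance from both sets.
\end{proof}

One consequence holds for every state power.
\begin{Corollary}\label{cor_allK}
For the channels of Theorem~\ref{thm_sym}, and for those of Theorem~\ref{thm_asym} with $\Delta\ne0$, we have $\cC(K)\ne\cC(0)$ for all $K>0$.
\end{Corollary}
\begin{proof}
For $0<K'<K$, write $S=S'+S''$ with independent Gaussian parts of powers $K'$ and $K-K'$. Given a code, fix a realization of the sequence $S''$ for which the error probability is at most its average. Building this sequence into the encoders and decoders gives a code for state power $K'$. Hence $\cC(K)\subseteq\cC(K')$, and we may take $K'$ small.
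\end{proof}

\section{Numerical Results}\label{sec_num}
Table~\ref{tab} evaluates Theorems~\ref{thm_asym} and~\ref{thm_sym}. Its first row uses the gains and input powers of the strong-interference example in~\cite{zjc}. That example has $K=10$, where we do not claim that the expansions are accurate. Corollary~\ref{cor_allK} does apply there, so the gap to the outer bound in that example cannot be closed completely.

\begin{table}[h]
\centering
\caption{First-order loss in nats per unit state power, for $P_1=P_2=10$ and $c_1=c_2=1$.}\label{tab}
\begin{tabular}{llcccc}
\hline
Gains & Objective & All codes & Passive codes & $\gamma_1^*$ & $\gamma_2^*$\\
\hline
$a=b=\sqrt{10}$ & $R_1+R_2$ & $8.46\times10^{-4}$ & $1.20\times10^{-3}$ & $0.071$ & $0.071$\\
$a=2,\ b=6$ & $R_1+2R_2$ & $1.47\times10^{-4}$ & $7.65\times10^{-4}$ & $-0.109$ & $0.006$\\
\hline
\end{tabular}
\end{table}

In the second row, the best passive code loses about $5.2$ times as much as the best code. Here $\gamma_1^*<0$, so transmitter 1 must \emph{reinforce} the state. The proof of Theorem~\ref{thm_asym} explains why. The conflict between the receivers is measured by $\mu_2-\rho\mu_1$, and reducing it need not make $\mu_1$ or $\mu_2$ smaller.

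\section{Conclusion}\label{sec_concl}
Under \eqref{eq_regime}, DPC with active interference cancellation achieves the capacity region up to $O(K^{6/5})$ as $K\to0$. For the asymmetric and symmetric channels considered here, we found the first-order loss in closed form. Whenever it is positive, it cannot be attained without correlating the inputs with the state. The constants in the error terms depend on the channel, and we do not claim that the exponent $6/5$ is the best possible. Our argument does not decide whether $\cC(K)=\cR(K)$ for all sufficiently small $K$.

\appendices
\section{Proof for Theorem~\ref{thm_outer}}
\subsection{Notation and Standard Facts}
We drop the superscript $n$ and divide all entropies, divergences, and mutual informations by $n$. For random vectors in $\mathbb R^n$, or stacks of such vectors, put
\[
\langle V,V'\rangle=\tfrac1n\E[V^TV'],\qquad \|V\|^2=\langle V,V\rangle,\qquad \mmse(V|F)=\|V-\E[V|F]\|^2 .
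\]
The symbols $N,N',N_j$ denote fresh independent standard Gaussian vectors, and $G_v$ denotes a fresh $\mathcal N(0,vI)$ vector. We write $h(Z)=\frac12\log2\pi e$. Constants in $O(\cdot)$ depend only on $B,a,b,c_1,c_2,P_1,P_2$.

The I-MMSE formula~\cite{gsv} states that
\begin{equation}\label{eq_immse}
I(V;\sqrt sV+N|F)=\frac12\int_0^s\mmse(V|F,\sqrt tV+N)\,dt,
\end{equation}
and the integrand is non-increasing. Thus, if $N$ is independent of $(\Omega,V,F)$,
\begin{align}
I(\Omega;\sqrt sV+N|F)&\le\tfrac s2\mmse(V|F),\label{eq_up}\\
I(V;\sqrt sV+N|F)&\ge\tfrac s2\mmse(V|F,\sqrt sV+N).\label{eq_low}
\end{align}
For $V\in\mathbb R^n$, the maximum entropy bound is $h(V|F)\le\frac12\log(2\pi e\mmse(V|F))$. Applied to $S$, it gives
\begin{equation}\label{eq_S}
\|\E[S|F]\|^2\le2K\,I(S;F).
\end{equation}

Let $\dist(V,V')^2=\frac1n\E\,W_2^2(P_{V|S},P_{V'|S})$, where $W_2$ is the quadratic Wasserstein distance. Optimal couplings can be chosen measurably in $S$ \cite[Corollary~5.22]{villani}. The distance $\dist$ obeys the triangle inequality and scales linearly. It does not increase when a vector that is conditionally independent given $S$ is added to both arguments. Talagrand's inequality~\cite{talagrand} states that $\frac1nW_2^2(P_V,P_{G_v})\le2vD(P_V\|P_{G_v})$. Consequently, if $\|V\|^2\le v$, then
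\begin{equation}\label{eq_tal}
\dist(V,G_v)^2\le2v\big(\tfrac12\log(2\pi ev)-h(V|S)\big).
\end{equation}
The use of this inequality to replace an interfering codeword by Gaussian noise is due to Polyanskiy and Wu~\cite{pw}.

\subsection{Preliminary Bounds}
Let $m_j=\E[X_j|S]$ and $A_j=X_j-m_j$. Given $S$, the vectors $A_1,A_2$ are independent with zero mean. By the power constraint and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_power}
\|A_j\|^2\le P_j-\|m_j\|^2\le P_j-\gamma_j^2K .
\end{equation}

Let $Q$ be generated from $S$ and independent randomness. Then $R_1\le I(M_1;Y_1|Q)+K^2$. Given $(M_1,S)$, the output $Y_2$ is a stochastically degraded version of $Y_1$, because $a>1$. Hence
\[
R_2\le I(M_2;Y_1|M_1,S)+K^2=h(Y_1|M_1,S)-h(Z)+K^2 .
\]
Adding the two bounds gives the case $i=1$ of
\begin{equation}\label{eq_sum}
R_1+R_2\le h(Y_i|Q)-h(Z)-I(S;M_i,Y_i|Q)+2K^2 .
\end{equation}
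The case $i=2$ follows in the same way from $b>1$.

Taking $Q=S$ and using \eqref{eq_H1}, we get
\begin{equation}\label{eq_ent}
h(A_1+aA_2+G_1|S)\ge\tfrac12\log(2\pi eT_1)-O(K).
\end{equation}
Maximum entropy and \eqref{eq_power} now give $\|m_j\|^2=O(K)$ and $\gamma_j=O(1)$. In particular, $\|Y_1\|^2\le T_1+O(K)$. Taking $Q$ constant in \eqref{eq_sum} therefore gives
\begin{equation}\label{eq_leak}
I(S;M_1,Y_1)=O(K).
\end{equation}

\subsection{Gaussian Approximation of the Codebooks}
In this subsection, all summands are conditionally independent given $S$. We write $V\approx V'$ for $\dist(V,V')=O(\sqrt K)$.

\begin{Lemma}\label{lem_gauss}
There is a constant $v>0$ such that $A_j/\sqrt{P_j}+G_v\approx G_{1+v}$ for $j=1,2$.
\end{Lemma}
\begin{proof}
The function $\epsilon_j(w)=\dist(A_j+G_w,G_{P_j+w})$ is finite and non-increasing. It suffices to find, for each $j$, a constant $w$ with $\epsilon_j(w)=O(\sqrt K)$. By \eqref{eq_tal} and \eqref{eq_ent},
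\begin{equation}\label{eq_g1}
A_1+aA_2+G_1\approx G_{T_1}.
\end{equation}
Under the first alternative of \eqref{eq_H2}, the bound $R_2\le h(A_2+G_1|S)-h(Z)+K^2$ and \eqref{eq_tal} give $\epsilon_2(1)=O(\sqrt K)$.

Under the second alternative, \eqref{eq_sum} with $i=2$ and $Q=S$ gives $bA_1+A_2+G_1\approx G_{T_2}$. Let $A_2'$ be a conditionally independent copy of $A_2$. Grouping the middle expression below in two ways, we obtain
\[
A_2'+G_{b^2T_1}\approx bA_1+abA_2+A_2'+G_{b^2}\approx abA_2+G_{T_2+b^2-1}.
\]
Put $w'=b^2T_1$ and $w=(T_2+b^2-1)/(ab)^2$. Then $P_2+w'=(ab)^2(P_2+w)$, so $w'>w$ and
\[
ab\,\epsilon_2(w)\le\epsilon_2(w')+O(\sqrt K)\le\epsilon_2(w)+O(\sqrt K).
\]
Since $ab>1$, we conclude that $\epsilon_2(w)=O(\sqrt K)$.

In either case, choose a constant $w\ge1$ with $\epsilon_2(w)=O(\sqrt K)$. Then \eqref{eq_g1} gives
\[
A_1+G_{a^2(P_2+w)}\approx A_1+aA_2+G_{a^2w}\approx G_{P_1+a^2(P_2+w)},
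\]
which is the claim for $j=1$.
\end{proof}

The next lemma is a Lindeberg replacement argument with blocks of geometrically growing size.

\begin{Lemma}\label{lem_clt}
Let $A_j^{(1)},A_j^{(2)},\dots$ be conditionally independent copies of $A_j$ given $S$. Uniformly in $k\ge1$,
\[
\frac1{\sqrt{kP_j}}\sum_{l=1}^kA_j^{(l)}+G_{v/k}\approx G_{1+v/k}.
\]
\end{Lemma}
\begin{proof}
Let $\Xi_k=P_j^{-1/2}\sum_{l\le k}A_j^{(l)}$ and $d_k=\dist(\Xi_k+G_v,G_{k+v})$. Lemma~\ref{lem_gauss} gives $d_1=O(\sqrt K)$. Take $l$ conditionally independent copies of a coupling that attains $d_1$. Their errors have zero conditional mean and are therefore orthogonal. Thus $\dist(\Xi_l+G_{lv},G_{l(1+v)})\le\sqrt l\,d_1$.

For $k\ge2$, let $l=\lceil(k-1)/(1+v)\rceil$. Then $k/(2+2v)\le l\le k-1$ and $lv\le k-l+v$. Replace $\Xi_{k-l}+G_v$ by $G_{k-l+v}$, and then use variance $lv$ of this Gaussian to replace the remaining $l$ summands. This gives
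\[
d_k\le d_{k-l}+\sqrt l\,d_1 .
\]
Since $\sqrt{k-l}\le\sqrt k\,(1-1/(4+4v))$, induction yields $d_k\le4(1+v)\sqrt k\,d_1$. Divide by $\sqrt k$.
\end{proof}

\subsection{Estimating the Inputs at the Receivers}
Let $F^*=(M_1,M_2,Y_1,Y_2,X_1+N_1,X_2+N_2)$.

\begin{Lemma}\label{lem_est}
We have $\mmse(X_j|M_i,Y_i)=O(K)$ for all $i,j$, and $I(S;F^*)=O(K)$.
\end{Lemma}
\begin{proof}
We first show that, for $V\in\{A_1,A_2,Z_1,Z_2\}$ and any $F$,
\begin{equation}\label{eq_shift}
\|\E[V|S,F]\|^2\le2T_1I(V;F|S)+O(K).
\end{equation}
Use $V$ as the corresponding term of $\Xi=A_1+aA_2+G_1$. Draw the other two terms conditionally independently of $(V,F)$ given $S$. Since $a>1$,
\[
h(\Xi|S)\le I(V;F|S)+h(\Xi|S,F)\le I(V;F|S)+\tfrac12\log\big(2\pi e(T_1-\|\E[V|S,F]\|^2)\big).
\]
Comparison with \eqref{eq_ent} proves \eqref{eq_shift}.

\emph{The intended input.} Write $Y_1=\theta+\xi$, where $\xi=aA_2+Z_1$ and $\theta=X_1+am_2+c_1S$ is a function of $(M_1,S)$. Draw $S'$ from the posterior law of $S$ given $(M_1,Y_1)$, conditionally independently of everything else. Let $\theta'$ be the same function of $(M_1,S')$. The pairs $(\theta,Y_1)$ and $(\theta',Y_1)$ have the same law, so $\|\xi+\theta-\theta'\|=\|\xi\|$. Therefore
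\[
\|\theta-\theta'\|^2=2\langle\theta'-\theta,\xi\rangle\le2\|\theta-\theta'\|\,\|\E[\xi|S,M_1,S']\| .
\]
The message $M_1$ is independent of $(S,A_2,Z_1)$. Data processing and \eqref{eq_leak} thus give
\[
I(A_2,Z_1;M_1,S'|S)\le I(A_2,Z_1,S;S'|M_1)=I(Y_1;S'|M_1)=I(Y_1;S|M_1)=O(K).
\]
By \eqref{eq_shift}, $2\mmse(\theta|M_1,Y_1)=\|\theta-\theta'\|^2=O(K)$. Since $\|\theta-X_1\|^2=O(K)$, it follows that $\mmse(X_1|M_1,Y_1)=O(K)$.

\emph{The interfering input.} Put $\sigma^2=(a^2-1)/2$ and
\[
Y^+=Y_1+\sigma N,\qquad F=(ab-1)X_1+(ac_2-c_1)S+\sigma N'.
\]
By \eqref{eq_up}, \eqref{eq_leak}, and the previous step,
\[
I(S;F|M_1)\le I(S;Y_1|M_1)+I(S;F|M_1,Y_1)=O(K).
\]
Jointly with the messages, $(Y^++F)/a$ has the law of $Y_2$. Also, $F$ is independent of $(M_2,Y^+)$ given $(M_1,S)$. Hence
\[
H(M_2|M_1,Y^+)\le K^2+I(M_2;F|M_1,Y^+)\le K^2+I(S;F|M_1)=O(K).
\]
Thus $I(M_2,S;Y^+|M_1)\ge R_2-O(K)$, whereas \eqref{eq_leak} gives $I(M_2,S;Y_1|M_1)\le R_2+O(K)$. By \eqref{eq_immse}, the second of these informations exceeds the first by at least
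\[
\frac{\sigma^2}{2(1+\sigma^2)}\mmse(X_1+aX_2+c_1S|M_1,Y_1).
\]
This quantity is therefore $O(K)$, and so is $\mmse(X_2|M_1,Y_1)$.

\emph{The other receiver.} By \eqref{eq_up} and the two estimates just proved,
\[
I(S;Y_2,X_1+N_1,X_2+N_2|M_1,Y_1)=O(K).
\]
Together with \eqref{eq_leak} and $H(M_2|Y_2)\le K^2$, this gives $I(S;F^*)=O(K)$. In particular, $I(S;M_2,Y_2)=O(K)$. The two preceding steps now apply with the users exchanged, using $b>1$ and the same inequality \eqref{eq_shift}.
\end{proof}

We can now attach DPC coefficients to the code:
\[
\alpha_j=\frac1K\big\langle\E[X_j|F^*],S\big\rangle .
\]
By \eqref{eq_S}, $\|\E[S|F^*]\|=O(K)$. So $|\langle V,S\rangle|\le O(K)\|V\|$ for every function $V$ of $F^*$. Hence $\alpha_j=O(1)$, and for every such $V$,
\begin{equation}\label{eq_alpha}
\|V-X_j\|^2=O(K)\quad\Longrightarrow\quad\langle V,S\rangle=\alpha_jK+O(K^{3/2}).
\end{equation}

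\subsection{Repeating the Code over One State Sequence}
The following lemma supplies all four bounds in \eqref{eq_outer}. The pigeonhole choice of side information in its proof follows the idea of the pinning lemma; see~\cite{am} for the Gaussian version.

\begin{Lemma}\label{lem_rep}
Fix $i$ and $\J$. Let $\Omega=(S,\Omega_0)$, where $I(S;\Omega_0)=O(K)$ and $\Omega_0$ is independent of $((A_j)_{j\in\J},Z_i)$ given $S$. Let $F=(M_i,Y_i)$. Suppose that
\[
Y=\sum_{j\in\J}h_{ij}A_j+\theta+Z_i
\]
is a function of $(F,\Omega_0)$, where $\theta$ is a function of $\Omega$ with $\|\theta\|^2=O(K)$ and $\langle\theta,S\rangle=\nu_{i\J}K+O(K^{3/2})$. Then there is a variable $Q$, containing $\Omega_0$ and generated from $\Omega$ and independent noise, such that
\[
h(Y|Q)-h(Z)-I(\Omega;F|Q)\le\frac12\log T_{i\J}-\frac K2\,q_{i\J}(\alpha,\gamma)+O(K^{6/5}).
\]
\end{Lemma}
\begin{proof}
Write $g_j=h_{ij}$, $T=T_{i\J}$, and $\hat X_j=\E[X_j|F]$ for $j\in\J$. Treat the noise as an additional input by setting
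\[
A_0=Z_i,\qquad g_0=P_0=1,\qquad \alpha_0=z_i,\qquad \hat X_0=Y-\sum_{j\in\J}g_j\hat X_j .
\]
Below, $j$ ranges over $\J\cup\{0\}$ unless indicated otherwise. Then $\sum_jg_j^2P_j=T$ and $\sum_jg_j\alpha_j=\nu_{i\J}$. Lemma~\ref{lem_est}, \eqref{eq_alpha}, and the assumptions on $\theta$ give
\begin{equation}\label{eq_hat}
\|\hat X_j-A_j\|^2=O(K),\qquad\langle\hat X_j,S\rangle=\alpha_jK+O(K^{3/2}).
\end{equation}
Let $W_j=\E[\hat X_j|\Omega]/\sqrt{P_j}$, and write
\[
\hat X_j/\sqrt{P_j}=A_j/\sqrt{P_j}+W_j+\zeta_j .
\]
Since $\E[A_j|\Omega]=0$, we have $\E[\zeta_j|\Omega]=0$ and $\|W_j\|^2+\|\zeta_j\|^2=O(K)$. Let $W$ be the stack of the $W_j$. For the unit vector $e$ with entries $e_j=g_j\sqrt{P_j/T}$, we have $\theta=\E[Y|\Omega]=\sqrt T\sum_je_jW_j$.

\emph{Choice of $Q$.} Put $\delta=K^{1/5}$ and $k=\lceil\delta^{-2}\rceil$. Let $Q_t=(\Omega_0,\sqrt tW+N)$ and $\phi(t)=\mmse(W|Q_t)$. The function $\phi$ is non-increasing, and $\phi(0)=O(K)$. So some $t\in\{0,k,\dots,(\lceil1/\delta\rceil-1)k\}$ satisfies
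\begin{equation}\label{eq_pin}
\phi(t)-\phi(t+k)=O(\delta K).
\end{equation}
Fix this $t=O(\delta^{-3})$, and set $Q=Q_t$ and $\tilde W=W-\E[W|Q]$.

\emph{Lower bound on $I(\Omega;F|Q)$.} Given $\Omega$, take $k$ independent copies of $(F,(A_j)_j)$, independently of $N$. Conditional independence implies
\[
kI(\Omega;F|Q)\ge I(\Omega;F^{(1)},\dots,F^{(k)}|Q)\ge I(\Omega;V|Q),
\]
where $V$ is the stack of the vectors
\[
V_j=\frac1{\sqrt{kP_j}}\sum_{l=1}^k\hat X_j^{(l)}+G_{v/k}
=\sqrt kW_j+\bigg[\frac1{\sqrt{kP_j}}\sum_{l=1}^kA_j^{(l)}+G_{v/k}\bigg]+\frac1{\sqrt k}\sum_{l=1}^k\zeta_j^{(l)} .
\]
The last term has squared norm $O(K)$ by orthogonality. The brackets are independent across $j$ given $\Omega$. For $j\in\J$ they are covered by Lemma~\ref{lem_clt}, and for $j=0$ the bracket is exactly Gaussian. Coupling them conditionally on $\Omega$, we can write
\[
V=\sqrt kW+G+\eta,\qquad\|\eta\|^2=O(K),
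\]
where $G\sim\mathcal N(0,(1+v/k)I)$ is independent of $(\Omega,Q)$.

Let $V^*=\sqrt kW+G+\sqrt\delta N'$. By \eqref{eq_up},
\[
I(\Omega;V^*|Q)\le I(\Omega;V|Q)+I(\Omega;\sqrt\delta N'-\eta\,|V,Q)\le I(\Omega;V|Q)+O(K/\delta).
\]
On the other hand, $V^*$ is a Gaussian observation of $W$ at signal-to-noise ratio $s=k/(1+v/k+\delta)$, with noise independent of $(\Omega,Q)$. So \eqref{eq_low} gives
\[
I(\Omega;V^*|Q)\ge\tfrac s2\phi(t+s)\ge\tfrac s2\phi(t+k).
\]
Divide by $k$, and use $s/k=1-O(\delta)$, $1/(k\delta)\le\delta$, and \eqref{eq_pin}. This gives
\begin{equation}\label{eq_A}
I(\Omega;F|Q)\ge\tfrac12\|\tilde W\|^2-O(\delta K).
\end{equation}

\emph{Upper bound on $h(Y|Q)$.} By orthogonality and \eqref{eq_power},
\[
\mmse(Y|Q)\le T-K\sum_{j\in\J}g_j^2\gamma_j^2+T\Big\|\sum_je_j\tilde W_j\Big\|^2 .
\]
Maximum entropy and $\log(1+x)\le x$ then give
\begin{equation}\label{eq_B}
h(Y|Q)-h(Z)\le\frac12\log T-\frac K{2T}\sum_{j\in\J}g_j^2\gamma_j^2+\frac12\Big\|\sum_je_j\tilde W_j\Big\|^2 .
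\end{equation}

\emph{Projection on the state.} Let $\Pi=I-ee^T$ act on the index $j$, and put $w_j=\langle\tilde W_j,S\rangle/K$. Applying the Cauchy--Schwarz inequality to each component of $\Pi\tilde W$ gives
\[
\|\tilde W\|^2-\Big\|\sum_je_j\tilde W_j\Big\|^2=\|\Pi\tilde W\|^2\ge K|\Pi w|^2 .
\]
By \eqref{eq_up}, $I(S;Q)\le I(S;\Omega_0)+t\phi(0)/2=O(K\delta^{-3})$. Hence \eqref{eq_S} yields
\[
|\langle\E[W_j|Q],S\rangle|\le\|W_j\|\,\|\E[S|Q]\|=O(K^{3/2}\delta^{-3/2})=O(\delta K).
\]
With \eqref{eq_hat}, this shows that $w_j=\alpha_j/\sqrt{P_j}+O(\delta)$. Therefore
\[
|\Pi w|^2=\sum_{j\in\J}\frac{\alpha_j^2}{P_j}+z_i^2-\frac{\nu_{i\J}^2}{T}+O(\delta).
\]
Subtracting \eqref{eq_A} from \eqref{eq_B} proves the lemma.
\end{proof}

\subsection{The Four Rate Constraints}
For $\J=\{1,2\}$, take $\Omega_0$ constant, $Y=Y_i$, and $\theta=\sum_jh_{ij}m_j+c_iS$. Then $\|\theta\|^2=O(K)$ and $\langle\theta,S\rangle=\mu_iK=\nu_{i\Sigma}K$. Lemma~\ref{lem_rep} and \eqref{eq_sum} give both sum-rate bounds in \eqref{eq_outer}.

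For $i=2$ and $\J=\{2\}$, take $\Omega_0=(M_1,X_1+N_1)$. It is independent of $(A_2,Z_2)$ given $S$, and $I(S;\Omega_0)=O(K)$ by Lemma~\ref{lem_est}. Let $\check X_1=\E[X_1|\Omega_0]$. By \eqref{eq_low},
\[
\|X_1-\check X_1\|^2\le2I(X_1;X_1+N_1|M_1)=2I(S;\Omega_0)=O(K).
\]
Set $Y=Y_2-b\check X_1$, so that $\theta=b(X_1-\check X_1)+m_2+c_2S$. Then $\|\theta\|^2=O(K)$, and \eqref{eq_alpha} gives
\[
\langle\theta,S\rangle=(\mu_2-b\alpha_1)K+O(K^{3/2})=\nu_{22}K+O(K^{3/2}).
\]
Let $Q$ be given by Lemma~\ref{lem_rep}. The message $M_2$ is independent of $(\Omega,Q)$, and $h(Y_2|M_2,\Omega,Q)=h(Z)$. Hence
\[
R_2\le I(M_2;Y_2|Q)+K^2=h(Y|Q)-h(Z)-I(\Omega;M_2,Y_2|Q)+K^2,
\]
which gives the bound on $R_2$. Lemmas~\ref{lem_gauss}--\ref{lem_rep} hold for both users, so exchanging the users gives the bound on $R_1$ with the same $\alpha$ and $\gamma$. This completes the proof.\hfill$\square$

\end{document}
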